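# THE LIMITS OF THRESHOLDING THE HIGHER CRITICISM TEST STATISTIC WHEN P-VALUES ARE NOT RANDOMIZED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan (2023) showed that thresholding on sample sizes makes the higher criticism (HC) test statistic optimal for sparse mixture detection in a heterogeneous setting. For discrete responses his p-values are randomized, a step presented as a convenience. We show that the result does not extend to exact (non-randomized) p-values. For every regular lattice exponential family in his setting, the phase transition curve of the threshold HC test statistic drops to that of the rank-adjustment test, a weighted Bonferroni test. No other rule does better if it must be valid whenever the p-values pooled above each threshold are conservative. Stratifying instead of thresholding restores optimality.

We also consider two frequency tables with $n$ cells and expected counts $n^{\gamma+o(1)}\gg\log n$, where $0\le\gamma<1$. For exact binomial p-values the HC test statistic has a phase transition curve that depends on $\gamma$, and no test valid for all independent conservative p-values improves on it. This curve is strictly worse than the Gaussian curve at sparsities $\frac12<\beta<\frac{3-\gamma}4$, which contradicts the non-randomized part of a theorem of Donoho and Kipnis (2022).

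## 1. Introduction

The optimality of the HC test statistic, established by Donoho and Jin (2004) for the Gaussian mixtures of Ingster (1997), has been extended to other continuous models by Cai and Wu (2014), and studied for count data by Arias-Castro and Wang (2015), Donoho and Kipnis (2022) and Chan (2023). The last paper considers cells with unequal sample sizes. It shows that the optimal phase transition curve $b_J$ is reached by maximizing the HC test statistic over thresholds on the sample size. The Bonferroni test, thresholded in the same way, reaches a curve $b_R\le b_J$.

The p-values of count data are conservative, and theory usually makes them uniform by randomization. Chan (2023) regards this as a theoretical convenience that may be dropped in practice. Donoho and Kipnis (2022, Theorem 1.1(i) and Section 4.2) state that exact and randomized p-values give the same region of full power, and recommend exact ones. Arias-Castro and Wang (2015, Section 3.4) are more cautious. They report that the HC test statistic of exact p-values is optimal for equal Poisson means, and that they could not reach this conclusion for unequal means.

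In this paper we determine what randomization is worth. When sample sizes vary, the attainable p-values of different cells do not line up. The number of null p-values below $t$ then falls short of its nominal value at every $t$, and a signal has to make up this shortfall before it can be seen. In Chan's setting with lattice responses, the shortfall removes the whole advantage of $b_J$ over $b_R$. This holds for the threshold HC test statistic with any critical value, and for every test that stays valid when the pooled p-values are conservative. For frequency tables with high counts the shortfall is smaller, and it produces a family of curves joining the Bonferroni curve to the Gaussian one.

That discrete or conservative p-values cost power in combination tests is long known; see Lancaster (1949), Zhao, Small and Su (2019) and, for recent remedies, Habiger and Rudra (2026). To our knowledge the resulting phase transitions are new. The proofs use the likelihood ratio truncation of Ingster (1997) and the exponential tilting of Bahadur and Ranga Rao (1960). The main new step is Lemma 2, which shows that the tail probabilities of lattice sums cannot line up across sample sizes.

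### 1.1 Layout

Section 2 recalls the heterogeneous setting. Section 3 gives its phase transitions for exact p-values, and Section 4 treats frequency tables. The proofs are in Sections 5–8.

### 1.2 Notations

We write $L=\log n$, and $c,C$ for positive constants that may change between lines. We write $P_0$ and $P_1$ for probability under the global null and alternative, and w.h.p. for "with probability tending to 1". A p-value is *conservative* if $P(p\le t)\le t$ for all $t\in[0,1]$. The risk of a statistic $T$ is $\inf_x[P_0(T\ge x)+P_1(T<x)]$. The statistic is *asymptotically powerful* if its risk tends to 0, and *asymptotically powerless* if its risk tends to 1.

## 2. Phase transitions with randomized p-values

Let $dF_\theta(x)=e^{\theta x-\psi(\theta)}dF_0(x)$. We assume that $F_0$ is non-degenerate and supported on a lattice, and that $\Theta=\{\theta:\psi(\theta)<\infty\}$ is open. The Bernoulli, Poisson and negative binomial families qualify. Let $\mu(\theta)=\psi'(\theta)$, let $I$ be the rate function of $F_0$, and let $F^k$ denote $k$-fold convolution.

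We observe i.i.d. pairs $(K_i,Y_i)$, $1\le i\le n$, with
$$Y_i\mid K_i\sim(1-\epsilon)F_0^{K_i}+\epsilon F_\theta^{K_i}.$$
Here $\theta\in\Theta\setminus\{0\}$ is fixed, $\epsilon=0$ under $H_0$, and $\epsilon=n^{-\beta}$ with $0<\beta<1$ under $H_1$. The sample sizes are positive integers satisfying the conditions of Chan (2023):

(A1) $J=0$ on $[0,a_0]$ for some $a_0>0$.

(A2) $J'$ is continuous and strictly increasing on $[a_0,\infty)$, with $J'(a_0)=0$ and $J'(a)\to\infty$ as $a\to\infty$.

(A3) $P(K_i=k)=\alpha_{kn}n^{-J(k/L)}$, where $\sup_{k\ge a_0L}|\log\alpha_{kn}|/k\to0$.

As in that paper we take $a_0I(\mu(\theta))\le1$.

Fix $0<\omega<1$; Chan uses $\omega=\frac12$. The HC test statistic of $m$ sorted p-values is
$$\max_{1\le i\le\omega m}\frac{i-mp_{(i)}}{\sqrt{mp_{(i)}(1-p_{(i)})}}.\tag{2.1}$$
We call the ratios in (2.1) its *terms*. A term with $p_{(i)}=1$, and an empty maximum, are set to $-\infty$.

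Let $A_k=\{i:K_i\ge k\}$ and $n_k=\#A_k$. Let ${\rm HC}_{kn}$ and $p_{(i)k}$ be the HC test statistic and the $i$th smallest p-value of the cells in $A_k$. The threshold HC and rank-adjustment test statistics are
$${\rm HC}_n^{\rm thres}=\max_k{\rm HC}_{kn},\qquad R_n=\min_{k:\,n_k\ge1}n_kp_{(1)k}.$$

For $a>0$ define
$$\ell(\nu,a)=a[\theta\nu-\psi(\theta)],\qquad g(\nu,a)=aI(\nu)+J(a),\qquad f=\ell+\tfrac12(1-g),$$
$$b_J(\theta)=\sup_{g\le1}f,\qquad b_R(\theta)=\sup_{g\le1}\ell.$$
A positive $\ell$ increases with $a$, so $b_R$ is also the supremum over $g=1$, which is Chan's definition. He shows that all tests are asymptotically powerless when $\beta>b_J(\theta)$. With randomized p-values, he shows that ${\rm HC}_n^{\rm thres}$ has phase transition curve $b_J$ and that $R_n$ has curve $b_R$.

## 3. Phase transitions with exact p-values

From now on $p_i$ is the exact two-sided p-value
$$p_i=\min\{1,\ 2F_0^{K_i}([Y_i,\infty)),\ 2F_0^{K_i}((-\infty,Y_i])\}.$$

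**Theorem 1.** *Consider the setting of Section 2 with exact p-values. If $\beta<b_R(\theta)$ then ${\rm HC}_n^{\rm thres}$ is asymptotically powerful. If $\beta>b_R(\theta)$ then the total variation distance between its distributions under $H_0$ and $H_1$ tends to 0, so it is asymptotically powerless.*

**Remarks.** Let $J^*(u)=\sup_{a\ge0}[au-J(a)]$. For $s\ge1$ with $s\theta\in\Theta$, the bound $s\theta\nu-\psi(s\theta)\le I(\nu)$ gives $s\ell\le g+J^*(\psi(s\theta)-s\psi(\theta))$. Hence
$$b_R(\theta)\le\frac{1+J^*(\psi(s\theta)-s\psi(\theta))}{s}.\tag{3.1}$$
In particular $b_R(\theta)\to0$ as $\theta\to0$. On the other hand $b_J(\theta)>\frac12$, as is seen by taking $\nu=\mu(\theta)$ and $a$ small. So for small $|\theta|$ the loss covers almost all of the dense regime $\beta<\frac12$.

**Example 1.** Let $F_0$ be Bernoulli($\frac12$), $F_\theta$ be Bernoulli($\frac23$) and $K_i\sim\max(1,{\rm Poisson}(L))$. Then $J^*(u)=e^u-1$ for $u\ge0$. Chan's Example 3(a) gives $b_J=\frac59$, while (3.1) with $s=4$ gives $b_R\le\frac{34}{81}<0.42$.

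### 3.1 Optimality of the rank-adjustment test

One may hope to recover $b_J$ by replacing (2.1) with a better combination rule. Let $\mathcal C_n$ be the set of laws $Q$ of $(K,p)$ under which $K$ has its given distribution and
$$Q(p\le t\mid K\ge k)\le t\quad\text{for all }k\ge1\text{ and }t\in[0,1].$$
A test based on $(K_i,p_i)_{i\le n}$ is a *threshold test of level $\alpha$* if its rejection probability is at most $\alpha+o(1)$, uniformly over i.i.d. samples from laws in $\mathcal C_n$. The test may depend on $F_0$, $J$, $\theta$ and $\beta$.

This class contains every test obtained by applying to each $A_k$ a rule that is valid for independent conservative p-values, and combining the results by a union bound. Examples of such rules are the Fisher, Simes and one-sided Berk–Jones tests with their usual critical values.

**Theorem 2.** *Consider the setting of Section 2 with exact p-values. If $\beta>b_R(\theta)$ then every threshold test of level $\alpha$ has power at most $\alpha+o(1)$. If $\beta<b_R(\theta)$ then $\{R_n\le L^{-2}\}$ and $\{{\rm HC}_n^{\rm thres}\ge L^2\}$ are threshold tests of level 0 whose powers tend to 1.*

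Thus, in this class, the curve of the rank-adjustment test cannot be improved.

### 3.2 Optimality via stratification

The loss comes from pooling different sample sizes, and tests outside the class can avoid it. Arias-Castro and Wang (2015), for instance, center counts at their exact null means. Another way is to stratify. Compute (2.1) from the cells with $K_i=k$, once with the exact upper-tail and once with the exact lower-tail p-values. Let ${\rm HC}_n^{\rm strat}$ be the maximum over $k$ and over the two tails. Chan's power argument then gives the following.

**Theorem 3.** *In the setting of Section 2, ${\rm HC}_n^{\rm strat}$ is asymptotically powerful when $\beta<b_J(\theta)$.*

## 4. Frequency tables with high counts

We now ask how large counts must be before randomization stops mattering. In the model of Donoho and Kipnis (2022) the counts are independent, with
$$X_i\sim{\rm Poisson}(\lambda_i),\qquad Y_i\sim(1-\epsilon){\rm Poisson}(\lambda_i)+\tfrac\epsilon2{\rm Poisson}(\lambda_i^+)+\tfrac\epsilon2{\rm Poisson}(\lambda_i^-),\tag{4.1}$$
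where $\epsilon$ is as before and $\sqrt{\lambda_i^\pm}=\sqrt{\lambda_i}\pm\sqrt{rL}$ for some $r>0$. Their intensity parameter is $2r$. We assume that for some $0\le\gamma<1$,
$$\min_i\lambda_i/L\to\infty,\qquad\max_i\Big|\frac{\log\lambda_i}{L}-\gamma\Big|\to0.\tag{4.2}$$
The first condition is their high counts condition.

With $K_i=X_i+Y_i$, the exact binomial p-value is
$$p_i=\min\{1,\ 2P({\rm Bin}(K_i,\tfrac12)\ge\max(X_i,Y_i))\}.$$
Let ${\rm HC}_n$ be (2.1) computed from all $n$ p-values. Define
$$\rho_\gamma(\beta)=\begin{cases}0&\text{if }0<\beta\le\frac\gamma2,\\[2pt] \Big(\sqrt{1-\gamma}-\sqrt{1-\frac\gamma2-\beta}\Big)^2&\text{if }\frac\gamma2<\beta\le\frac{3-\gamma}4,\\[2pt] \beta-\frac12&\text{if }\frac{3-\gamma}4<\beta\le\frac34,\\[2pt] (1-\sqrt{1-\beta})^2&\text{if }\frac34<\beta<1.\end{cases}$$

**Theorem 4.** *Consider (4.1) and (4.2) with exact p-values.*

*(a) If $r>\rho_\gamma(\beta)$ then ${\rm HC}_n$ is asymptotically powerful. The test $\{{\rm HC}_n\ge L^2\}$ has power tending to 1, and size tending to 0 uniformly over independent conservative p-values.*

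*(b) If $r<\rho_\gamma(\beta)$ then ${\rm HC}_n$ is asymptotically powerless.*

*(c) If $r<\rho_\gamma(\beta)$ then every test based on $p_1,\dots,p_n$ whose size is at most $\alpha+o(1)$, uniformly over independent conservative p-values, has power at most $\alpha+o(1)$.*

**Remarks.** At $\gamma=0$ we obtain the Bonferroni curve $(1-\sqrt{1-\beta})^2$, and as $\gamma\uparrow1$ we obtain the Gaussian curve. For $\frac12<\beta<\frac34$ the Gaussian value $\beta-\frac12$ is attained exactly when $\gamma\ge3-4\beta$.

Theorem 1.1(i) of Donoho and Kipnis (2022) asserts, in our scaling, that ${\rm HC}_n$ is asymptotically powerful above the Gaussian curve for both kinds of p-values. By part (b), the assertion for exact p-values fails when $\frac12<\beta<\frac{3-\gamma}4$ and $\beta-\frac12<r<\rho_\gamma(\beta)$. Their approximation $P_0(p_i\le n^{-q})=n^{-q+o(1)}$ is correct, but it is too coarse to reveal the shortfall. Our result does not affect their statements on randomized p-values, or their observations at finite $n$.

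**Example 2.** For $\lambda_i=\lceil L^2\rceil$ and $\beta=0.6$, the boundary is $r\approx0.135$ instead of $0.1$. For $\lambda_i=n^{0.4}$, the design of their simulations, and $\beta=0.55$, it is $r\approx0.075$ instead of $0.05$.

## 5. Bounds on the HC test statistic

Each term of (2.1) is decreasing in $p_{(i)}$. The first term is at least $-\sqrt{mp_{(1)}/(1-p_{(1)})}$.

**Lemma 1.** *Consider $m\le n$ independent p-values.*

*(a) If they are conservative, then (2.1) is at least $L^2$ with probability $O(L^{-3})$, uniformly.*

*(b) Suppose $P(p_i\le t)\le(1-\kappa)t$ for all $i$ and all $t\in[t_0,1)$, where $0<\kappa\le\frac12$. Then with probability at least $1-8/(mt_0\kappa^2)$, all terms with $p_{(i)}\ge t_0$ are at most $-\frac\kappa2\sqrt{mt_0}$.*

*Proof.* Realize the p-values as quantile transforms of independent uniforms $W_i$, and let $M(u)=\#\{i:W_i\le u\}$. Since $M(u)/(mu)$ is a reverse martingale, Doob's inequality gives
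$$P\Big(\sup_{u\ge u_0}\frac{M(u)}{mu}\ge1+y\Big)\le\frac1{mu_0y^2}.\tag{5.1}$$

(a) If a term with $p_{(i)}=t\in[u_0,2u_0)$ is at least $L^2$, then $t<\omega$ and $M(t)\ge i\ge mt+L^2\sqrt{(1-\omega)mt}$. By (5.1) this has probability at most $2/[(1-\omega)L^4]$. Sum over the $O(L)$ dyadic intervals covering $[n^{-2},1]$, and note that $P(p_{(1)}<n^{-2})\le n^{-1}$.

(b) Apply (5.1) with $u_0=(1-\kappa)t_0$ and $y=\kappa/2$. Off the exceptional event, $p_{(i)}=t\in[t_0,1)$ implies $i\le M((1-\kappa)t)\le(1-\frac\kappa2)mt$. ∎

## 6. Exact p-values under the global null

An affine change of the responses alters neither the p-values nor the curves. We may therefore assume that $F_0$ is integer-valued with span 1 and that $\theta>0$. Let $\mu$ and $\sigma^2$ be the mean and variance of $F_0$. For $S_j\sim F_0^j$ put
$$T_j(y)=P(S_j\ge y),\qquad h_j(y)=P(S_j=y),\qquad U_j(s)=\max\{T_j(y):T_j(y)\le s\}.$$
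Then $P(T_j(S_j)\le s)=U_j(s)$.

We use three classical limit theorems.

(i) *Local limit theorem* (Feller 1971, Section XV.5). Uniformly in $y\in\mathbb Z$,
$$\sqrt{2\pi j\psi''(\tau)}\,F_\tau^j(\{y\})=\exp\Big(-\frac{(y-j\mu(\tau))^2}{2j\psi''(\tau)}\Big)+o(1).$$
The usual proof is uniform for $\tau$ in compact subsets of $\Theta$, because the characteristic functions are jointly continuous and the third moments are bounded.

(ii) *Esseen's expansion* (Feller 1971, Section XVI.4). With $z=(y-\frac12-j\mu)/(\sigma\sqrt j)$, uniformly in $y\in\mathbb Z$,
$$1-T_j(y)=\Phi(z)+\frac{\psi'''(0)}{6\sigma^3\sqrt j}(1-z^2)\Phi'(z)+o(j^{-1/2}).$$

(iii) *Moderate deviations* (Dembo and Zeitouni 1998, Theorem 3.7.1). If $\sqrt j\ll d\ll j$ then $\log T_j(j\mu+d)\sim-d^2/(2\sigma^2j)$.

**Lemma 2.** *Given $\delta,c_0,C_0>0$, there is $c>0$ such that the following holds for all large $k$. If $e^{-C_0k}\le s\le\frac12-c_0/\sqrt k$, then some integer $j\in[k,(1+\delta)k]$ satisfies $U_j(s)\le s(1-c/\sqrt k)$.*

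*Proof.* Suppose not. Then along a sequence $k\to\infty$ there are $s=s_k$ in the stated range and integers $y_j$ with
$$s\ge T_j(y_j)=s[1-o(k^{-1/2})]\quad\text{uniformly in }k\le j\le(1+\delta)k.\tag{6.1}$$
Let $k_1=\lceil(1+\frac\delta2)k\rceil$ and $k_2=\lfloor(1+\delta)k\rfloor$. The estimates below are uniform in $k_1\le j\le k_2$. We show that the points $(j,y_j)$ lie on a straight line, and then that no line is possible.

*Step 1: the tilts stay in a compact set.* Since $T_j(y_j)<\frac12$, the central limit theorem gives $y_j\ge j\mu-o(\sqrt j)$. When $y_j\ge j\mu$, Chernoff's bound gives $jI(y_j/j)\le\log(1/s)+o(1)$.

If the support of $F_0$ is unbounded above, this bounds $y_j/j$. If it has a largest point $x^*$, then $s\ge T_k(y_k)\ge e^{-kI(x^*)}$, because $T_k(y_k)>0$. Hence $I(y_j/j)\le I(x^*)/(1+\frac\delta2)+o(1)$, and $y_j/j$ stays away from $x^*$.

As $\Theta$ is open, $\mu(\cdot)$ maps it onto the interior of the convex hull of the support. So in both cases $y_j/j=\mu(\tau_j)$, with $\tau_j$ in a fixed compact subset of $\Theta$.

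*Step 2: one step in $j$.* We have $h_j(y)=e^{j\psi(\tau_j)-\tau_jy}F_{\tau_j}^j(\{y\})$. By (i), the ratio $h_j(y_j+u)/h_j(y_j)$ equals $e^{-\tau_ju}+o(1)$ for fixed $u$, and is at most $2e^{-\tau_ju}$ for all $u$.

Also $h_j(y_j)\ge cs/\sqrt k$. For $\tau_j\ge0$ this follows from (i) and $T_j(y_j)\le e^{j\psi(\tau_j)-\tau_jy_j}$. For $\tau_j<0$ it follows from (i) at $\tau=0$, since then $y_j-j\mu=o(\sqrt j)$. By (6.1), for $j<k_2$,
$$T_{j+1}(y_{j+1})-T_j(y_j)=o(h_j(y_j)).\tag{6.2}$$

For a fixed integer $v$, summing the ratios gives
$$\frac{T_j(y_j-v)-T_j(y_j)}{h_j(y_j)}=\frac{e^{\tau_jv}-1}{1-e^{-\tau_j}}+o(1),$$
where the fraction on the right is read as $v$ if $\tau_j=0$. For all $v$, the left side is at most $2|v|(1+e^{\tau_jv})$ in absolute value. Take $v=X-m$, with $X\sim F_0$ and $m$ a fixed integer. Dominated convergence gives
$$\frac{T_{j+1}(y_j+m)-T_j(y_j)}{h_j(y_j)}=\Delta(\tau_j,m)+o(1),\qquad\Delta(\tau,m)=\frac{e^{\psi(\tau)-m\tau}-1}{1-e^{-\tau}},\tag{6.3}$$
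with $\Delta(0,m)=\mu-m$.

Let $\varphi(\tau)=\psi(\tau)/\tau$, with $\varphi(0)=\mu$. This function is continuous and strictly increasing. The function $\Delta(\cdot,m)$ is continuous and has the sign of $\varphi-m$.

*Step 3: the points are collinear.* Let $m_j=y_{j+1}-y_j$. Choose an integer $M$ larger than $|\varphi|$ on the compact set of Step 1. By (6.2), (6.3) with $m=\pm M$, and monotonicity of $T_{j+1}$, we have $|m_j|<M$. Then (6.2) and (6.3) give $\Delta(\tau_j,m_j)\to0$, so $\varphi(\tau_j)-m_j\to0$.

Since $m_j$ is bounded, $\tau_{j+1}-\tau_j\to0$. The integers $m_j$ are therefore all equal, to $m$ say. Along a subsequence $m$ is fixed, and the $\tau_j$ converge uniformly to the solution $\tau$ of $\varphi(\tau)=m$.

The identity $y_{k_2}-y_{k_1}=m(k_2-k_1)$ now gives $\psi'(\tau)=m=\varphi(\tau)$. By strict convexity of $\psi$ this forces $\tau=0$ and $m=\mu$. Thus $y_j=j\mu+d$, where $d=o(k)$ does not depend on $j$.

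*Step 4: the remaining line is impossible.* Along a further subsequence, $d/\sqrt k\to z\in[0,\infty]$. Note that $k_2/k_1$ has a limit larger than 1.

If $z=\infty$, then (iii) at $j=k_1,k_2$ contradicts (6.1). If $0<z<\infty$, the central limit theorem does so. If $z=0$, put $D=(d-\frac12)/\sigma+\psi'''(0)/(6\sigma^3)$. By (ii) and (6.1),
$$\sqrt{2\pi j}\,(\tfrac12-s)=D+o(1+|D|)\quad\text{for }j=k_1,k_2.$$
Both left sides are at least $c_0$, so their ratio tends to 1. But this ratio is $\sqrt{k_2/k_1}$, a contradiction. ∎

Let $\pi_k=P(K\ge k)$ and define $a_2$ by $J(a_2)=2$. By (A1)–(A3), uniformly for $k/L$ bounded,
$$\pi_k=n^{-J(k/L)+o(1)},\qquad\text{and}\qquad P(K=k)=n^{-J(k/L)+o(1)}\ \text{ if }k\ge a_0L.\tag{6.4}$$
Here the far tail of the sum defining $\pi_k$ is bounded by a geometric series, by convexity of $J$. In particular $P(K>a_2L)=n^{-2+o(1)}$, so w.h.p. $\max_iK_i\le a_2L$.

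**Lemma 3.** *Let $\eta>0$. For all large $n$, all $k\le a_2L$ and all $n^{-2}\le t<1$,*
$$P_0(p\le t\mid K\ge k)\le(1-n^{-\eta})t.$$

*Proof.* Let $k'=\max(k,\lceil a_0L\rceil)$. Choose $\delta>0$ with $J((1+\delta)a)-J(a)\le\eta/2$ for all $a\le a_2$. By (6.4), every $j\in[k',(1+\delta)k']$ has $P(K=j\mid K\ge k)\ge n^{-\eta/2+o(1)}$. Since $p$ is conservative given $K$, it suffices to find one such $j$ with
$$P_0(p\le t\mid K=j)\le t(1-c/\sqrt{k'}).$$

A median of $S_j$ has p-value 1 and lies within $\sigma\sqrt j$ of $j\mu$. By (i) there is $c_0>0$ with $P_0(p=1\mid K=j)\ge4c_0/\sqrt j$ for large $j$. So $j=k'$ works when $t>1-2c_0/\sqrt{k'}$.

For smaller $t$, use $P_0(p\le t\mid K=j)\le U_j(t/2)+t/2$, and apply Lemma 2 with $k'$ in place of $k$, $s=t/2$ and $C_0=3/a_0$. ∎

## 7. Proofs of Theorems 1–3

### 7.1 Asymptotically powerless

Let $\zeta=\beta-b_R>0$, so that $0<b_R<1$. Let $P_\theta$ be the law of a non-null cell. Its log-likelihood ratio is $\Lambda=\theta Y-K\psi(\theta)$. Put
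$$B=\{\Lambda>b_RL\}\cup\{K>a_2L\}\cup\{p<n^{-2}\}.$$

**Lemma 4.** $P_\theta(B)\le n^{b_R-1+o(1)}$.

*Proof.* The last two events have null probability at most $n^{-2+o(1)}$. So $P_\theta(B\cap\{\Lambda\le b_RL\})\le n^{b_R-2+o(1)}$.

Next let $j=aL\le a_2L$. The rate function of $F_\theta$ is $I(\nu)-\theta\nu+\psi(\theta)$. By Chernoff's bound and (6.4),
$$P_\theta(K=j,\ \Lambda>b_RL)\le n^{o(1)}\sup_{\nu:\,\ell(\nu,a)>b_R}n^{-[g(\nu,a)-\ell(\nu,a)]}.$$
If $\ell>b_R$ and $g<\infty$, then $g>1$. Since $J$ is convex with $J(0)=0$, we have $g(\nu,a/g)\le1$, and therefore $\ell/g\le b_R$. It follows that
$$g-\ell\ge\ell(b_R^{-1}-1)\ge1-b_R.$$
Sum over $j\le a_2L$ and add $P(K>a_2L)$. ∎

We couple three samples. For each cell draw $K$, then independent $Y^0\sim F_0^K$ and $Y^\theta\sim F_\theta^K$, and mark the cell independently with probability $n^{-\beta}$. The null sample uses $Y^0$. The alternative sample uses $Y^\theta$ in marked cells and $Y^0$ elsewhere. The third sample uses $Y^\theta$ only in marked cells with $(K,Y^\theta)\notin B$, and $Y^0$ elsewhere. Call its law $Q$.

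By Lemma 4, the last two samples differ with probability at most
$$n^{1-\beta}P_\theta(B)\le n^{-\zeta+o(1)}\to0.\tag{7.1}$$
Given $K$, we have $(1-n^{-\beta})P_0\le Q\le(1+n^{-\zeta})P_0$, and $Q\le P_0$ on $B$.

Put $\eta=\zeta/2$ and $\kappa=n^{-\eta/10}$. By Lemma 3, applied with $\eta/20$, both $P_0$ and $Q$ satisfy, for large $n$,
$$P(p\le t\mid K\ge k)\le(1-\kappa)t,\qquad k\le a_2L,\quad n^{-2}\le t<1.\tag{7.2}$$

*Proof of Theorem 2 for $\beta>b_R$.* If $k>a_2L$ or $t<n^{-2}$, then $\{K\ge k,\ p\le t\}\subset B$, where $Q\le P_0$. Together with (7.2), this shows that $Q\in\mathcal C_n$. A threshold test of level $\alpha$ thus rejects with probability at most $\alpha+o(1)$ under $Q$. By (7.1), the same holds under $H_1$. ∎

*Proof of Theorem 1 for $\beta>b_R$.* By (7.1) it suffices to show that the null sample and the $Q$ sample give the same value of ${\rm HC}_n^{\rm thres}$ w.h.p. Call a term of ${\rm HC}_{kn}$ *inner* if $\pi_kp_{(i)k}\le n^{\eta-1}$, and *outer* otherwise.

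We first show that the inner terms agree. Since $\pi_{K_i}\le\pi_k$ for $i\in A_k$, they are determined by the sample sizes and the cells in $\mathcal I=\{\pi_Kp\le n^{\eta-1}\}$. Now
$$P_0(\mathcal I)\le\sum_{j\le a_2L}P(K=j)\frac{n^{\eta-1}}{\pi_j}+P(K>a_2L)\le n^{\eta-1+o(1)}.$$
The probability that some cell differs in the two samples and lies in $\mathcal I$ in either of them is at most
$$n(n^{-\beta}+n^{-\zeta})P_0(\mathcal I)\to0.$$

It remains to show that in each sample the maximum is attained at an inner term w.h.p. Outer terms exist only if $\pi_k>n^{\eta-1}$. This implies $k\le a_2L$, and w.h.p. $n_k\ge n\pi_k/2$ for all such $k$.

Given the set $A_k$, its p-values are i.i.d. and satisfy (7.2). Apply Lemma 1(b) with $t_0=n^{\eta-1}/\pi_k$, and take a union bound over $k$. The total failure probability is $O(Ln^{-4\eta/5})$. So w.h.p. all outer terms are at most $-\frac13n^{2\eta/5}$.

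Finally take $k=\lceil aL\rceil$ with $J(a)=1-\eta/4$. Then $n_k=n^{\eta/4+o(1)}$ w.h.p. By the central limit theorem, each cell of $A_k$ has $p\le\frac12$ with probability at least $\frac13$. So w.h.p. the first term of ${\rm HC}_{kn}$ is at least $-\sqrt{n_k}\ge-n^{\eta/5}$, which exceeds every outer term. ∎

### 7.2 Asymptotically powerful

**Lemma 5.** *The suprema defining $b_R$ and $b_J$ may be restricted to $a\ge a_0$.*

*Proof.* Take a point with $g\le1$ and $a<a_0$, so that $g=aI(\nu)$ and $\ell,f\le1$. In the coordinates $(a\nu,a)$, the function $\ell$ is linear and $aI(\nu)$ is convex. The point $\nu=\mu(\theta)$, $a=1/I(\mu(\theta))\ge a_0$ has $\ell=aI(\nu)=1$.

The segment joining the two points meets $a=a_0$. There $J=0$, so $g\le1$, and neither $\ell$ nor $f$ is smaller than at the first point. ∎

For $a\ge a_0$, $k=\lceil aL\rceil$ and $\nu>\mu$ with $I(\nu)<\infty$, Cramér's theorem gives
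$$F_0^k([k\nu,\infty))=n^{-aI(\nu)+o(1)},\qquad F_\theta^k([k\nu,\infty))\ge n^{\ell(\nu,a)-aI(\nu)+o(1)}.\tag{7.3}$$
Note that $\ell>0$ implies $\nu>\mu$.

*Proof of Theorems 1 and 2 for $\beta<b_R$.* Under any law in $\mathcal C_n$, including $P_0$, the p-values in $A_k$ are i.i.d. and conservative given $A_k$. So the events $\{{\rm HC}_{kn}\ge L^2\}$ and $\{n_kp_{(1)k}\le L^{-2}\}$ have probability $O(L^{-2})$. A union bound over $k\le a_2L$ shows that both tests have level 0.

By Lemma 5 there is a point with $a\ge a_0$, $g\le1$ and $\ell>\beta$. Increase $a$ until $g$ just exceeds 1. Then $g>1$ and $J(a)\le g-\ell<1-\beta$.

Let $k=\lceil aL\rceil$. By (6.4) and (7.3), the number of non-null cells with $K=k$ and $Y\ge k\nu$ is binomial with mean at least $n^{1-\beta-g+\ell+o(1)}\to\infty$. So w.h.p. such a cell exists, and its p-value is at most $n^{-aI(\nu)+o(1)}$.

Also $n_k=n^{1-J(a)+o(1)}\to\infty$ w.h.p. Hence $n_kp_{(1)k}\le n^{1-g+o(1)}$. This gives $R_n\le L^{-2}$ and, through the first term, ${\rm HC}_{kn}\ge L^2$. ∎

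*Proof of Theorem 3.* Lemma 1(a) and a union bound give $P_0({\rm HC}_n^{\rm strat}\ge L^2)\to0$.

By Lemma 5, choose a point with $a\ge a_0$, $g\le1$ and $f>\max(\beta,\frac12)$. Then $\ell>0$ and $J(a)<1$. Let $k=\lceil aL\rceil$, and condition on the number $m$ of cells with $K=k$. It is $n^{1-J(a)+o(1)}$ w.h.p.

An upper-tail p-value in this stratum is at most $t=F_0^k([k\nu,\infty))$ with null probability exactly $t$. By (7.3), under $H_1$ the number $N$ of such p-values is binomial with mean $mt+s=o(m)$, where
$$s\ge n^{f-\beta+(1-g)/2+o(1)},\qquad\sqrt{mt}=n^{(1-g)/2+o(1)}.$$
By Chebyshev's inequality, $mt+s/2\le N\le\omega m$ w.h.p. The term with $i=N$ is then at least $n^{f-\beta+o(1)}\ge L^2$. ∎

## 8. Proof of Theorem 4

Let $G_0$ and $G_*$ be the distribution functions of the p-value of a null cell and of a non-null cell. We omit the index $i$, since all estimates are uniform in it. Let $e(q)=(\sqrt q-\sqrt r)_+^2$. Lemma 6 is proved in Section 8.3.

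**Lemma 6.** *For large $n$:*

*(a) $t-G_0(t)\ge ct/\sqrt\lambda$ for $0<t<1$.*

*(b) $t-G_0(t)\le Ct\sqrt{L/\lambda}$ for $n^{-1}\le t<1$.*

*(c) $G_*(n^{-q})=n^{-e(q)+o(1)}$ uniformly in $0\le q\le1$.*

Define
$$b_\gamma(r)=\max_{1-\gamma\le q\le1}\Big[\frac{1+q}2-e(q)\Big].$$
The bracket increases up to $q=4r$ and decreases afterwards. Hence $b_\gamma(r)$ equals $1-\frac\gamma2-e(1-\gamma)$, $\frac12+r$ or $1-e(1)$, according as $4r$ lies below, in or above $[1-\gamma,1]$. Solving for $r$ shows that $r-\rho_\gamma(\beta)$ and $b_\gamma(r)-\beta$ have the same sign. Let $\zeta=|b_\gamma(r)-\beta|$.

### 8.1 Asymptotically powerful

*Proof of (a).* The size statement is Lemma 1(a). Let $q$ attain the maximum in $b_\gamma(r)$. Put $t=n^{-q}$ and $N=\#\{i:p_i\le t\}$. By Lemma 6(c),
$$s:=\epsilon\sum_iG_*(t)=n^{(1-q)/2+\zeta+o(1)}.$$

By Lemma 6(b) and $1-q\le\gamma$, the total shortfall satisfies
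$$\sum_i[t-G_0(t)]\le n^{1-q-\gamma/2+o(1)}\le n^{(1-q)/2+o(1)}=o(s).$$
Also $\epsilon nt=o(s)$, since $e(q)<q$. So under $H_1$, $N$ has mean $nt+s[1+o(1)]=o(n)$ and variance at most $nt+s=o(s^2)$.

Hence $nt+s/2\le N\le\omega n$ w.h.p., and the term with $i=N$ is at least $n^{\zeta+o(1)}\ge L^2$. ∎

### 8.2 Asymptotically powerless

Let $\beta>b_\gamma(r)$. We claim that
$$\epsilon G_*(t)\le n^{-\zeta+o(1)}\,t\,\max\{(nt)^{-1/2},\ n^{-\gamma/2}\},\qquad n^{-1}\le t\le1.\tag{8.1}$$
For $t=n^{-q}$ with $q\ge1-\gamma$, this follows from Lemma 6(c) and the definition of $b_\gamma$. For smaller $q$ it follows from the case $q=1-\gamma$, because $q-e(q)$ is nondecreasing.

Fix $0<\eta<\min(\zeta/2,1-\gamma)$ and put
$$t_0=n^{\gamma+\eta-1},\qquad w(t)=\frac{n^{-\zeta/2}}{\sqrt{\max(nt,1)}}.$$

Under $H_1$, replace each non-null p-value that is at most $n^{-1}$ by a fresh draw from $G_0$. By (8.1), w.h.p. nothing is replaced. So we may work with the resulting distribution functions $\widetilde G$. They satisfy $\widetilde G\ge(1-\epsilon)G_0$. By (8.1) and Lemma 6(a), for large $n$,
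$$\widetilde G(t)\le G_0(t)+t\,w(t)\mathbf 1_{\{t>1/n\}},\qquad t\le t_0,\tag{8.2}$$
$$\widetilde G(t)\le(1-\kappa)t,\qquad t_0\le t<1,\tag{8.3}$$
where $\kappa=c/\sqrt{\max_i\lambda_i}=n^{-\gamma/2+o(1)}$.

We use a reweighting that is too small to detect. For $G\in\{G_0,\widetilde G\}$ and $u\in\{-1,2\}$, let $G^{(u)}$ be the law whose density with respect to $G$ is $1+uw$ on $[0,t_0]$ and constant on $(t_0,1]$. Since $G(t)\le2t$ and $w$ is nonincreasing,
$$\chi^2(G^{(u)},G)=u^2\int_{[0,t_0]}w^2\,dG+\frac{u^2\big(\int_{[0,t_0]}w\,dG\big)^2}{1-G(t_0)}\le C\int_0^1w^2(t)\,dt=O(Ln^{-1-\zeta}).$$
The products of $G^{(u)}$ and of $G$ over the $n$ cells are therefore at total variation distance $o(1)$.

*Proof of (c).* For $t\le t_0$, monotonicity of $w$ and (8.2) give
$$\widetilde G^{(-1)}(t)\le[1-w(t)]\widetilde G(t)\le[1-w^2(t)]t\le t.$$
For $t>t_0$ we have $\widetilde G^{(-1)}(t)\le\widetilde G(t)\le t$, since mass was moved to the right. So the laws $\widetilde G^{(-1)}$ are conservative. The test rejects with probability at most $\alpha+o(1)$ under their product, and hence under $H_1$. ∎

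*Proof of (b).* Draw the p-values from $\widetilde G$. By (8.3) and Lemma 1(b), w.h.p. all terms with $p_{(i)}\ge t_0$ are at most $-n^{\eta/2+o(1)}$.

By Lemma 6(b), $G_0(t)\ge t/2$ for $t\ge n^{-1}$. So w.h.p. $p_{(1)}\le L/n$, and the first term is at least $-\sqrt{2L}$. Thus w.h.p. the maximum is attained at a term with $p_{(i)}<t_0$.

For $t\le t_0$, (8.2) gives
$$G_0^{(2)}(t)\ge[1+2w(t)]G_0(t)\ge\widetilde G(t).$$
The quantile coupling yields independent $p_i'\sim G_0^{(2)}$ with $p_i'\le p_i$ whenever $p_i\le t_0$. Then $p'_{(i)}\le p_{(i)}$ whenever $p_{(i)}\le t_0$. Since terms are decreasing in the p-value, w.h.p. the HC test statistic of the $p_i'$ is at least that of the $p_i$.

The joint law of the $p_i'$ is within $o(1)$ of the null. Therefore $P_1({\rm HC}_n\ge x)\le P_0({\rm HC}_n\ge x)+o(1)$ uniformly in $x$, and the risk tends to 1. ∎

### 8.3 Proof of Lemma 6

Use $T_k$, $h_k$ and $U_k$ for Bernoulli($\frac12$) sums. Let $s=t/2<\frac12$ and $D_k=s-U_k(s)$. Under the null, $K\sim{\rm Poisson}(2\lambda)$ and $Y\mid K\sim{\rm Bin}(K,\frac12)$, so
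$$t-G_0(t)=2\sum_kP(K=k)D_k.$$
Let $y$ be the integer with $T_k(y)\le s<T_k(y-1)$. Then $y-1\ge\lceil k/2\rceil$.

*Proof of (a).* Let $k\ge1$. By log-concavity, $h_k/T_k$ is nondecreasing, and $h_k(\lceil k/2\rceil)\ge1/(2\sqrt k)$. So $h_k(x)\ge T_k(x)/(2\sqrt k)$ for $x\ge y-1$.

Pascal's rule gives $T_{k+1}(x)=\frac12[T_k(x)+T_k(x-1)]$. If $T_{k+1}(y)\le s$, then
$$D_k\ge\tfrac12h_k(y-1)\ge\frac s{4\sqrt k}.$$
Otherwise
$$U_{k+1}(s)=T_{k+1}(y+1)=T_k(y)-\tfrac12h_k(y)\le s\Big(1-\frac1{4\sqrt k}\Big).$$
In both cases $D_k+D_{k+1}\ge s/(4\sqrt k)$.

For $\lambda\le k\le3\lambda$ we have $P(K=k+1)\ge\frac12P(K=k)$, and this range has probability $1-O(\lambda^{-1})$. Summing over it gives (a). ∎

*Proof of (b).* Let $\lambda\le k\le3\lambda$, and note that $D_k\le h_k(y-1)$. Since $T_k(y-1)>1/(2n)$, Hoeffding's inequality gives $y-1\le k/2+\sqrt{kL}$.

For $y-1\le x\le y+\sqrt{k/L}$ we therefore have
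$$\frac{h_k(x+1)}{h_k(x)}=\frac{k-x}{x+1}\ge1-C\sqrt{L/k}.$$
Hence $s\ge T_k(y)\ge c\sqrt{k/L}\,h_k(y-1)$, and so $D_k\le Cs\sqrt{L/\lambda}$. The remaining values of $k$ contribute $O(t/\lambda)$. ∎

*Proof of (c).* For a non-null cell with mean $\lambda^\pm$, let $Z=(Y-X)/\sqrt{2\lambda L}$. Since $\lambda/L\to\infty$,
$$L^{-1}\log Ee^{uLZ}\to\pm u\sqrt{2r}+u^2/2\qquad\text{for all real }u.$$
The Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6) gives $P(|Z|\ge\sqrt{2q})=n^{-e(q)+o(1)}$. By (iii), for fixed $z>0$ and $k\ge\lambda$,
$$P\big(|2\,{\rm Bin}(k,\tfrac12)-k|\ge z\sqrt{kL}\big)=n^{-z^2/2+o(1)}.$$

For each $\delta>0$, the event $|K/(2\lambda)-1|>\delta$ has probability at most $e^{-c\lambda}$, which is smaller than any power of $n$. Thus for fixed $q>\delta'>0$, up to such an event,
$$\{|Z|\ge\sqrt{2(q+\delta')}\}\subset\{p\le n^{-q}\}\subset\{|Z|\ge\sqrt{2(q-\delta')}\}.$$
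Letting $\delta'\to0$ proves (c) for fixed $q>0$, and $q=0$ is trivial. The argument applies along any sequence of cells, so it is uniform in $i$. Uniformity in $q$ follows from monotonicity of $G_*$ and continuity of $e$. ∎

## References

Arias-Castro, E. and Wang, M. (2015). The sparse Poisson means model. *Electron. J. Statist.* **9**, 2170–2201.

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* **31**, 1015–1027.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* **60**, 2217–2232.

Chan, H. P. (2023). Thresholding the higher criticism test statistic for optimality in a heterogeneous setting. arXiv:2311.03763.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–994.

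Donoho, D. and Kipnis, A. (2022). Higher criticism to compare two large frequency tables, with sensitivity to possible rare and weak differences. *Ann. Statist.* **50**, 1447–1472. Statements and numbering are cited from arXiv:2007.01958.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Habiger, J. and Rudra, P. (2026). Minimally discrete and minimally randomized p-values. arXiv:2602.18656.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6**, 47–69.

Lancaster, H. O. (1949). The combination of probabilities arising from data in discrete distributions. *Biometrika* **36**, 370–382.

Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many p-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *J. Amer. Statist. Assoc.* **114**, 1291–1304.
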